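# A charging proof of the Bipartite Multi-cut guarantee for Binary MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi, Sarawagi and Vishwanathan relax MAP estimation in a binary MRF to a Bipartite Multi-cut LP. Their main theorem says that a combinatorial algorithm, which pushes flow on pairs of complementary paths, is an approximation scheme for this LP. We give a short, self-contained proof. Whenever the algorithm lengthens an edge, we charge the edge its increase divided by the length of the chosen path. After scaling, these charges solve the LP at a cost close to the value of the flow. The proof needs no reduction to the Garg–Könemann algorithm and no recurrence involving the optimum. It holds for arbitrary weights and covers the faster variant whose running time does not depend on the number $k$ of terminals. We also include a short proof of the $O(\log k)$ rounding guarantee.

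## 1 Introduction

A pairwise Markov Random Field (MRF) on binary variables $x_1,\dots,x_n$ has an energy that is a sum of functions of at most two variables. With an extra variable $x_0=0$, any such energy can be written as¹

$$E(\mathbf x)=\theta_{const}+\sum_{(i,j)\in\mathcal E}\theta_{ij}\,(x_i\oplus x_j\oplus\sigma_{ij}),\qquad \theta_{ij}>0,\quad \sigma_{ij}\in\{0,1\}. \tag{1}$$

Edges with $\sigma_{ij}=1$ are called non-submodular. The MAP problem asks for a labeling of least energy and is NP-hard. Reddi, Sarawagi and Vishwanathan [1] strengthen its graph cut relaxation [2] using the Bipartite Multi-cut (BMC) LP of Kenkre and Vishwanathan [3]. Their main result [1, Theorem 3] is that a primal-dual algorithm solves this LP to any desired accuracy.

The known proof has two layers. The first, in [1], shows that three LPs are equivalent, that the two paths used in an iteration are edge-disjoint, and hence that the algorithm reproduces a run of the multi-commodity flow algorithm of Garg and Könemann [4]. The second is the analysis of that algorithm in [4], or of its faster variant by Fleischer [5]. Shorter potential function arguments are known for closely related algorithms [6, 7]. Applied to the uniform starting lengths of [1], they give bounds that depend on the weights (Section 3.1). For later and faster flow algorithms, see the comparison in [8].

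In this paper we replace both layers by writing down a solution of the LP. If an iteration chooses the path $P$ and changes the edge lengths from $d$ to $d'$, we charge each edge $e$ the amount

$$\frac{d'_e-d_e}{d(P)}.$$

The weighted charges come to about $\epsilon$ per unit of flow. Since $P$ is shortest, every terminal path collects at least the increase in the logarithm of its own length. These two facts and the usual bound on edge loads prove the theorem.

This is dual fitting, as in Chvátal's analysis of greedy set cover [9]. The closest earlier arguments are for fractional *covering* algorithms, in a line of work running from Eisenbrand, Funke, Garg and Könemann [10] through [11] to Li, Ouyang and Wang [12]. In [12], for example, the cost of a chosen set is shared among its elements in proportion to their current requirements, and the shares in any set are bounded by a logarithm. Our contribution is to apply this idea to the path packing algorithm of [1], where it removes both the reduction and the recurrence.

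## 2 The Bipartite Multi-cut relaxation

### 2.1 The symmetric graph

We use the graph $H$ of [1, Section 3.2]. It has two vertices $i_0,i_1$ for each variable $i$. A term of (1) with $\sigma=\sigma_{ij}$ contributes two edges,

$$e=(i_0,j_\sigma),\qquad \bar e=(i_1,j_{1-\sigma}),\qquad w_e=w_{\bar e}=\theta_{ij}/2 .$$

Exchanging $i_0$ with $i_1$ for all $i$ is an automorphism of $H$. We denote it by a bar and call it complementation. Let $m\ge2$ be the number of edges of $H$.

Fix a set $R=\{0,\dots,k\}$ of terminal variables that includes an endpoint of every non-submodular edge. The choice $k=n$ is allowed. Let $\mathcal P$ be the set of simple paths joining $i_0$ and $i_1$ for some $i\in R$. This set is closed under complementation.

For a vector $z$ on the edges, write $z(Q)=\sum_{e\in Q}z_e$ and $w\cdot z=\sum_e w_ez_e$. We call $z\ge0$ a *separator* if it is symmetric, meaning $z_e=z_{\bar e}$, and $z(Q)\ge1$ for all $Q\in\mathcal P$.

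A labeling $\mathbf x$ defines the vertex set $M=\{i_{x_i}:0\le i\le n\}$. The two edges of a term of (1) cross the cut $M$ exactly when that term is non-zero. So the indicator of this cut is a separator of cost $E(\mathbf x)-\theta_{const}$.

### 2.2 The LP and its lower bounds

Let $U=\{i_0,i_1:i\in R\}$. The relaxation of [1] is²

$$
\begin{aligned}
\min_{d,D\ge0}\quad & w\cdot d\\
&|D_u(a)-D_u(b)|\le d_e &&\forall e=(a,b),\ \forall u\in U\\
&D_u(u)=0,\quad D_{i_0}(i_1)\ge1&&\forall u\in U,\ \forall i\in R\\
&D_u(v)=D_{\bar u}(\bar v)&&\forall u,v\in U.
\end{aligned}\tag{BMC LP}
$$

Let OPT be its value. A *flow* gives each $Q\in\mathcal P$ an amount $g_Q\ge0$. It has value $f=\sum_Qg_Q$ and loads $f_e=\sum_{Q\ni e}g_Q$. Its *bound* is

$$B=\frac{f}{\max_e f_e/w_e},$$

with $B=0$ for the zero flow. The only fact we need about the LP is weak duality.

**Lemma 1** *Every separator $z$ extends to a feasible solution of the BMC LP, and every flow satisfies $B\le\mathrm{OPT}\le w\cdot z$.*

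PROOF Take $d=z$ and $D_u(v)=\min\{1,\mathrm{dist}_z(u,v)\}$. The three rows of constraints hold by the triangle inequality, by $z(Q)\ge1$, and by symmetry, respectively.

Now let $(d,D)$ be any feasible solution, and let $Q\in\mathcal P$ join $i_0$ to $i_1$. Summing the first row along $Q$ with $u=i_0$ gives $d(Q)\ge1$. Hence

$$f\le\sum_Qg_Q\,d(Q)=\sum_ef_ed_e\le\big(\max_ef_e/w_e\big)\;w\cdot d.\qquad\blacksquare$$

## 3 Combinatorial algorithm

Section 3.1 recalls the algorithm and its known analysis. Section 3.2 gives our proof, and the last two subsections treat running time and rounding.

### 3.1 The algorithm and its earlier analysis

Fix $0<\epsilon<1$. Let $L$, with $1\le L\le m$, bound the number of edges on any path of $\mathcal P$. As in [1, 4], put

$$\delta=\frac{1+\epsilon}{((1+\epsilon)L)^{1/\epsilon}},\qquad K=\log_{1+\epsilon}\frac{1+\epsilon}{\delta}=O(\epsilon^{-2}\log m).$$

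Then $\delta<1$ and

$$\ln\frac1{\delta L}=(1-\epsilon)K\ln(1+\epsilon). \tag{2}$$

To *push* $c$ units on a path, we add $c$ to its flow and multiply the length $d_e$ of each of its edges by $1+\epsilon c/w_e$. Figure 1 shows the algorithm. With $\rho=1$ it makes exactly the flow and length updates of [1]. The faster variant has $\rho=1+\epsilon$. The charges $y_e$ are our addition and do not influence the run.

---

**Input:** graph $H$, parameters $\epsilon$ and $\rho\ge1$.

1. Start with the zero flow, and with $d_e=\delta$ and $y_e=0$ for all $e$.
2. **While** some path of $\mathcal P$ has length less than 1:
   - Choose $P\in\mathcal P$ whose length $\ell=d(P)$ satisfies $\ell<1$ and $\ell\le\rho\,d(Q)$ for all $Q\in\mathcal P$.
   - Push $c=\min_{e\in P}w_e$ units on $P$, and then on $\bar P$.
   - Add to each $y_e$ the increase of $d_e$ in this iteration, divided by $\ell$.
3. **Return** the bound $B$ of the flow, and $z=\rho\,y\big/\ln\frac1{\delta L}$.

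Figure 1: The algorithm of [1], with charges recorded.

---

The loop in [1] exits once the cut of a rounded labeling, or the vector $d/\min_Qd(Q)$, costs at most $(1+\epsilon)B$. Both vectors are separators. So this test may be kept as an early exit that returns the cheaper of them as $z$. It cannot be the only exit, because [1] makes no updates once all paths have length at least 1, and the test may still be unmet at that point (Section 4). We stop there, as [4] does.

For comparison, here is how [4] analyzes such a run. Let $\alpha_t$ be the shortest path length after $t$ pushes of sizes $c_1,\dots,c_t$. One subtracts the initial lengths from the current ones and compares the resulting vector with the unknown optimum. This gives the recurrence

$$\alpha_t\le\delta L+\frac{\epsilon}{\mathrm{OPT}}\sum_{s\le t}c_s\alpha_{s-1},$$

which must then be solved. A primal solution is obtained by selecting the best of the shifted iterates.

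The shorter textbook argument bounds the potential $w\cdot d$ and compares it with a single term $w_ed_e$. This suits unit weights, or starting lengths proportional to $1/w_e$. From the start $d_e=\delta$, however, it puts $\sum_ew_e/\min_ew_e$ in the place of $L$, and so does not give the theorem.

### 3.2 Solving the BMC LP by charging

Each claim below is checked on a single iteration. Part (c) is the load bound of [4].

**Lemma 2** *Initially and after each iteration, $d$ and $y$ are symmetric, and*

- *(a) $w\cdot y\le\epsilon(1+\epsilon/2)f$;*
- *(b) $\rho\,y(Q)\ge\ln\dfrac{d(Q)}{\delta L}$ for every $Q\in\mathcal P$;*
- *(c) $\delta(1+\epsilon)^{f_e/w_e}\le d_e\le1+\epsilon$ for every edge $e$.*

PROOF All claims hold initially. Consider an iteration that changes $d$ to $d'$, and put $a_e=|P\cap\{e,\bar e\}|$. The edge $e$ is pushed on $a_e$ times, so

$$d'_e=d_e(1+\epsilon c/w_e)^{a_e}.$$

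Since $a_e=a_{\bar e}$, symmetry is preserved. Also $c\le w_e$ whenever $a_e>0$.

(a) A push raises $w\cdot d$ by $\epsilon c$ times the current length of its path. This length is $\ell$ for the first push and, by symmetry, at most $(1+\epsilon)\ell$ for the second. So $w\cdot y$ grows by at most $\epsilon c(2+\epsilon)$, while $f$ grows by $2c$.

(b) The left side grows by

$$\rho\,\frac{d'(Q)-d(Q)}{\ell}\ \ge\ \frac{d'(Q)-d(Q)}{d(Q)}\ \ge\ \ln\frac{d'(Q)}{d(Q)},$$

and the last expression is the growth of the right side.

(c) A push through $e$ adds $c/w_e\le1$ to $f_e/w_e$. It multiplies $d_e$ by $1+\epsilon c/w_e$, which is at least $(1+\epsilon)^{c/w_e}$ by Bernoulli's inequality. For the upper bound, suppose $a_e\in\{1,2\}$. Symmetry gives $a_ed_e\le\ell<1$, so $d'_e<(1+\epsilon)^{a_e}/a_e\le1+\epsilon$. ∎

**Theorem 3** *The algorithm stops within $mK$ iterations. It returns a separator $z$, and thus a feasible solution of the BMC LP, with*

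$$B\ \le\ \mathrm{OPT}\ \le\ w\cdot z\ \le\ \frac{\rho}{(1-\epsilon)^2}\,B .$$

PROOF By (c), $f_e/w_e\le K$ for every edge, so $B\ge f/K$. Each iteration adds at least 1 to $f_e/w_e$ for a lightest edge $e$ of $P$, so there are at most $mK$ iterations.

When the loop ends, $d(Q)\ge1$ for all $Q\in\mathcal P$, so $z$ is a separator by (b). By (a) and (2),

$$w\cdot z\ \le\ \frac{\rho\,\epsilon(1+\epsilon/2)}{(1-\epsilon)\ln(1+\epsilon)}\cdot\frac fK\ \le\ \frac{\rho}{(1-\epsilon)^2}\,B,$$

because $\ln(1+\epsilon)\ge\epsilon(1-\epsilon/2)\ge\epsilon(1+\epsilon/2)(1-\epsilon)$. If the early exit is taken instead, then $w\cdot z\le(1+\epsilon)B$, which is stronger. Lemma 1 gives the other two inequalities. ∎

For $\rho=1$ this is Theorem 3 of [1], with the factor $(1-\epsilon)^{-2}$ and the iteration bound that it inherits from [4].

### 3.3 Running time

We count arithmetic operations, ignore isolated vertices, and leave out the optional early exit.

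**Corollary 4** *Let $0<\eta\le1$ and $\epsilon=\eta/5$. With exact shortest paths, the algorithm achieves $B\le\mathrm{OPT}\le w\cdot z\le(1+\eta)B$ in time $O(\eta^{-2}(k+1)m^2\log^2m)$. With Fleischer's rule [5] for choosing paths, it achieves the same in time $O(\eta^{-2}m^2\log^2m)$.*

PROOF For $\epsilon\le1/5$ we have $(1+\epsilon)(1-\epsilon)^{-2}\le1+5\epsilon$, so any rule with $\rho\le1+\epsilon$ is accurate enough. An exact shortest path takes $k+1$ runs of Dijkstra's algorithm, each costing $O(m\log m)$. This gives the first bound.

Fleischer's rule uses thresholds $\tau_t=\min\{1,\delta(1+\epsilon)^t\}$. In phase $t=1,2,\dots$ it takes each $i\in R$ in turn, and iterates on a shortest $i_0$–$i_1$ path for as long as that path is shorter than $\tau_t$.

Lengths start at $\tau_0=\delta$ and never decrease. So throughout phase $t$, all paths have length at least $\tau_{t-1}\ge\tau_t/(1+\epsilon)$, and the rule has $\rho=1+\epsilon$. The threshold reaches 1 within $K$ phases. Each run of Dijkstra's algorithm either starts an iteration or finishes a terminal for the phase. Hence there are at most $mK+(k+1)K=O(mK)$ runs. ∎

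### 3.4 Rounding

The $O(\log k)$ guarantee in [1] is quoted from [3], where it is proved for general BMC instances by deterministic region growing. It is not needed for Theorem 3. On $H$, however, it follows quickly from the random partition of Calinescu, Karloff and Rabani [13], whose use for Multi-cut is standard.

**Proposition 5** *From any separator $z$ one can sample, in polynomial time, a labeling for which the expectation of $E(\mathbf x)-\theta_{const}$ is at most $2(1+\ln(k+1))\,w\cdot z$.*

PROOF Choose $r$ uniformly from $[0,1/2)$ and, independently, a uniformly random order of $R$. The ball of $i\in R$ consists of the vertices within $z$-distance $r$ of $i_0$. No ball contains both copies of a variable $j$, since by symmetry

$$\mathrm{dist}(i_0,j_0)+\mathrm{dist}(i_0,j_1)=\mathrm{dist}(i_0,j_0)+\mathrm{dist}(j_0,i_1)\ge1 .$$

If the first ball to contain a copy of $j$ contains $j_s$, set $x_j=s$. If no ball contains a copy, set $x_j=0$.

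Fix an edge $e$, and let $b_i$ be the distance from $i_0$ to the nearest endpoint of $e$ or $\bar e$. If every $b_i$ exceeds $r$, then neither variable of $e$ is in $R$. So the edge is submodular, both labels are 0, and $e$ is not cut. Otherwise let $i$ be the first terminal with $b_i\le r$. If $r\ge b_i+z_e$, its ball places both ends of $e$, or both ends of $\bar e$, in $M$. Again $e$ is not cut.

So $e$ is cut only if this first terminal has $r\in[b_i,b_i+z_e)$. Rank the terminals by increasing $b_i$, breaking ties in a fixed way. For the terminal of rank $t$, the condition on $r$ has probability at most $2z_e$. This terminal must also precede the $t-1$ terminals of lower rank, an independent event of probability $1/t$. Thus $e$ is cut with probability at most

$$2z_e\sum_{t=1}^{k+1}\frac1t\ \le\ 2(1+\ln(k+1))\,z_e .$$

Multiply by $w_e$ and sum over the edges. Finally, if $x_0=1$, flip all labels, which leaves the cut unchanged. ∎

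## 4 An example

The example below shows that the "$\epsilon$-approximation" of [1] must be read as in [4], with the step size a fraction of the target accuracy. With step size $\epsilon$ and the stated $\delta$, the bound $B$ need not come within a factor of exactly $1+\epsilon$ of OPT.

Take an MRF consisting of a triangle and a disjoint $N$-cycle, each with one non-submodular edge. Apart from isolated vertices, $H$ is then a 6-cycle and a $2N$-cycle. Give their edges the weights $\epsilon/2$ and 1 respectively, and let $L=N$ and $\rho=1$. Every path of $\mathcal P$ is half of a cycle, and its complement is the other half. A flow that saturates both cycles shows that $\mathrm{OPT}\ge2+\epsilon$.

Each iteration multiplies all lengths on one cycle by $1+\epsilon$. Suppose $N$ is large, and that $p\ge1$ iterations have used the short cycle and $q$ the long one. If $q\ge1$, the last choice of the long cycle shows that $N(1+\epsilon)^{q-1}\le3(1+\epsilon)^p$. Also $p\le K=(1+\log_{1+\epsilon}N)/\epsilon$ by Lemma 2(c). So, as $N\to\infty$, throughout the run

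$$\frac qp\ \le\ 1-\frac{\log_{1+\epsilon}(N/3)-1}{K}\ =\ 1-\epsilon+o(1).$$

The flow has value $\epsilon p+2q$ and $\max_ef_e/w_e=p$, so $B\le2-\epsilon+o(1)$. Therefore

$$(1+\epsilon)B\ \le\ 2+\epsilon-\epsilon^2+o(1)\ <\ \mathrm{OPT}.$$

On this instance the exit test printed in [1] is never met. Both the stopping rule of Figure 1 and a rescaling of $\epsilon$, as in Corollary 4, are therefore needed.

## 5 Discussion and Conclusion

The algorithm is that of [1]. Its parameters, load bound and iteration count come from [4], and its phases from [5]. What we have changed is the proof of near-optimality, which now consists of parts (a) and (b) of Lemma 2.

Symmetry of the charges is immediate, so no auxiliary LPs are needed. The paths $P$ and $\bar P$ may overlap, so there is no disjointness argument and no simulation of another algorithm. The starting lengths enter only through $d(Q)\le\delta L$, so there are no shifted iterates and no recurrence. Approximate shortest paths cost one factor of $\rho$ in one inequality, so a single proof serves both running times. Finally, the primal solution is read off from the charges when the loop ends, with no search for a best iterate.

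## Footnotes

¹ Substitute $x_ix_j=(x_i+x_j-(x_i\oplus x_j))/2$ and then $x_i=x_0\oplus x_i$, and collect terms. Remove negative coefficients using $-(x_i\oplus x_j)=(x_i\oplus x_j\oplus1)-1$. As in [1], all multiplicative guarantees refer to $E-\theta_{const}$.

² The constraint $D_u(u)=0$ is implicit in [1], where $D_u$ is read as distance from $u$. Without it the LP has value zero. The LP is first stated in [1] on a graph that keeps one edge of each complementary pair, at twice the weight, and omits $j_1$ for $j\notin R$. That version has the same guarantee. The solution built in Lemma 1 restricts to it at equal cost. Conversely, each of its solutions extends to $H$ at equal cost by setting $d_{\bar e}=d_e$, and $D_u(j_1)=D_{\bar u}(j_0)$ for $j\notin R$.
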